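Claude

*Autonomous unpublished manuscript*

УДК 519.626.2; 517.977.5

# A LIFTING WITHOUT SPURIOUS LOCAL SOLUTIONS FOR MAXIMIZING A CONVEX BOLZA FUNCTIONAL OVER AN OBSERVABLE LINEAR SYSTEM

We consider the maximization of a convex Bolza functional of at most quadratic growth over a system that is linear in its $n$-dimensional state and has an arbitrary compact control set. Adding $k$ copies of the state gives a relaxation of the same type. Under an observability condition, which holds if the terminal part is strongly convex, every local solution of this relaxation is global for $k\ge n+1$. This fails for $1\le k\le n$. For least-squares functionals with a nondegenerate terminal part and box-constrained linear controls, a randomly perturbed local search solves the relaxation to relative accuracy $\delta$. The number of linearized problems is polynomial in $n$, $1/\delta$ and $e^\kappa$, where $\kappa$ is the relative weight of the integral term.

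Keywords: nonconvex optimal control, local search, global optimality, conjugate points, Burer–Monteiro factorization.

**1. Introduction.** The choice of the most informative test signal, or of the most dangerous bounded disturbance, leads to maximizing a convex functional over a linear control system. Such problems may have very many processes satisfying Pontryagin's maximum principle (PMP). For the Bolza functional, Strekalovsky [1] proposed a local search by successive linearization and proved that the residual of the maximum condition tends to zero. In the table of [1], the method attains between 27% and 54% of the optimal value. The remedy pursued in [1, 2] is a global search that escapes from stationary processes.

Here we ask whether the problem can be enlarged, within the same class, so that its nonglobal local solutions disappear. We adjoin $k$ copies of the state $x\in\mathbb R^n$. Under assumptions (A1)–(A3) below, *every local solution of the lifted problem is global if $k\ge n+1$, and this threshold is exact* (Theorems 2 and 4). The threshold does not depend on the horizon or on the number of controls. The data need not be quadratic, smooth or generic. The lifted problem bounds the original one from above and in general does not solve it exactly. For the linear-quadratic box-constrained problems of Section 6, local search on the lifting, followed by a classical rounding, guarantees in expectation a fraction of the original optimum arbitrarily close to $2/\pi$ (Theorem 3).

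For quadratic functionals and box constraints, our lifting is a continuous-time Burer–Monteiro factorization [3] of the semidefinite relaxation. The factor $2/\pi$ for that relaxation is due to Nesterov [4] and was applied to discrete-time control in [5]. Improving it is NP-hard [6].

For a smooth semidefinite program with $m$ constraints, about $\sqrt{2m}$ columns remove spurious local solutions for almost all costs [7]. This order is necessary [8], and for exceptional costs even $m/2$ columns may fail [9]. The polynomial bounds of [10] also need a width of order $\sqrt m$. A fixed width gives approximate guarantees [11]. For positive semidefinite costs these are sharpened in [12], which also gives a threshold in terms of the rank of the cost matrix. None of these results gives a finite exact threshold for the Bolza problem: there is a constraint at each instant, and the integral term generally has infinite rank.

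Our proof uses the dynamics instead. It shows that a local solution has no conjugate points, and that such a trajectory is determined by its second moments up to a constant rotation. Four ingredients are borrowed: ascent along spare columns [3, 7], covariance variables for linear systems (see [13]), replacement of a control by its regression on the state (cf. [14]), and random perturbation near saddle points [15].

Section 2 states the problem and Section 3 constructs its lifting. Section 4 describes the local solutions, and Section 5 proves that they are global. Section 6 treats the local search method. Section 7 gives examples, and Section 8 contains concluding remarks.

**2. Formulation of the problem.** Consider the control system

$$\dot x=A(t)x+B(u(t),t),\quad u(t)\in U,\quad t\in T=[t_0,t_1],\quad x(t_0)=x_0\in\mathbb R^n,\tag{1}$$

with measurable controls, and the problem

$$(\mathcal P):\quad J(u):=\varphi(x(t_1))+\int_T\big[g(x(t),t)+f(u(t),t)\big]\,dt\uparrow\max_u .\tag{2}$$

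Its value is denoted by $\mathcal V(\mathcal P)$. Let $\Phi(t)$ be a fundamental matrix of $\dot x=A(t)x$. We assume the following.

(A1) The set $U\subset\mathbb R^r$ is compact and $A\in L_\infty$. The functions $B$ and $f$ are bounded, continuous in $u$ and measurable in $t$.

(A2) The functions $\varphi$ and $g(\cdot,t)$ are convex on $\mathbb R^n$, $g$ is measurable in $t$, and $|\varphi(x)|+|g(x,t)|\le \mathrm{const}\,(1+|x|^2)$.

(A3) There are a matrix $Q_1\succeq0$ and a bounded measurable $Q(t)\succeq0$ such that $\varphi(x)-\frac12\langle Q_1x,x\rangle$ and $g(x,t)-\frac12\langle Q(t)x,x\rangle$ are convex in $x$, and

$$\Phi(t_1)^TQ_1\Phi(t_1)+\int_\tau^{t_1}\Phi^TQ\Phi\,dt\succ0\quad\text{for all }\tau\in[t_0,t_1).\tag{3}$$

Assumption (A3) is an observability condition. It holds if either $\varphi$ or $g(\cdot,t)$, uniformly in $t$, is strongly convex. Both are assumed in Section 5 of [1].

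For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Frobenius product and norm, $\|\cdot\|$ is the operator norm, and $Z^+$ is the pseudoinverse. Relations between measurable functions hold almost everywhere.

**3. Lifted problem.** Let $\mathcal M(t)$ be uniformly bounded convex compact sets of triples $(v,M,v_0)$, where $v\in\mathbb R^n$, $M$ is a symmetric $n\times n$ matrix and $v_0\in\mathbb R$. We require that

$$\big(B(u,t),\,B(u,t)B(u,t)^T,\,f(u,t)\big)\in\mathcal M(t)\quad\text{for all }u\in U.$$

The *minimal* choice is the convex hull of these points, but any larger choice is allowed. For $k\ge1$, a measurable function $w=(v,V,v_0)$ with $V(t)\in\mathbb R^{n\times k}$ is called *admissible* if, for almost every $t$,

$$vv^T+VV^T\preceq M\quad\text{for some }M\text{ with }(v,M,v_0)\in\mathcal M(t).\tag{4}$$

For $Z\in\mathbb R^{n\times k}$ put

$$\hat g(x,Z,t):=\sup\big\{\mathsf E\,g(\xi,t)\ \big|\ \mathsf E\xi=x,\ \ \mathsf E\xi\xi^T\preceq xx^T+ZZ^T\big\},\tag{5}$$

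where $\xi$ runs over finitely valued random vectors. Define $\hat\varphi(x,Z)$ in the same way. The lifted problem is

$$(\mathcal P_k):\quad J_k(w):=\hat\varphi(x(t_1),Z(t_1))+\int_T\big[\hat g(x,Z,t)+v_0\big]\,dt\uparrow\max_w,$$

$$\dot x=Ax+v,\quad x(t_0)=x_0,\qquad \dot Z=AZ+V,\quad Z(t_0)=0 .$$

Denote its value by $\mathcal V_k$. A control $u$ of (1) gives the admissible control $(B(u,t),0,f(u,t))$ with the same objective value. Hence $\mathcal V(\mathcal P)\le\mathcal V_k$.

**Definition.** An admissible $w$ is a *local solution* to $(\mathcal P_k)$ if $J_k(w')\le J_k(w)$ for all admissible $w'$ in some $L_1$-neighborhood of $w$.

In particular, every strong local maximum is a local solution.

By (5), $\hat g$ depends only on the pair $(x,\,xx^T+ZZ^T)$. Mixing distributions shows that it is *concave* in this pair. On the other hand,

$$\hat g(x,Z,t)=\sup\big\{\mathsf E\,g(x+Z\zeta,t)\ \big|\ \mathsf E\zeta=0,\ \mathsf E\zeta\zeta^T=I_k\big\}.\tag{6}$$

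Indeed, for $\xi$ in (5), the vector $\zeta=Z^+(\xi-x)$ satisfies $\xi=x+Z\zeta$ and $\mathsf E\zeta\zeta^T\preceq I$. Its covariance can be raised to $I$ by adding an independent centered vector, and by Jensen's inequality this does not decrease $\mathsf Eg$.

By (6), $\hat g$ is *convex* in $(x,Z)$ and has at most quadratic growth. Moreover, $\hat g-\frac12\langle Q(t)Z,Z\rangle$ is convex in $Z$. Countably many $\zeta$ suffice in (6), so $\hat g$ is measurable in $t$. The corresponding statements hold for $\hat\varphi$. Thus $(\mathcal P_k)$ is again the maximization of a convex Bolza functional over a linear system. The admissible controls form a bounded closed convex set in $L_2$ on which $J_k$ is weakly continuous, so $\mathcal V_k$ is attained.

For quadratic $g$, one has $\hat g=g+\frac12\langle\nabla^2g\,Z,Z\rangle$. For box constraints,

$$U=[-1,1]^r,\qquad B(u,t)=\mathsf B(t)u=\sum_ib_i(t)u_i,\qquad f(u,t)=\langle c(t),u\rangle,$$

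we take $\mathcal M(t)=\{(\mathsf Bu,\mathsf BS\mathsf B^T,\langle c,u\rangle)\mid S\succeq uu^T,\ S_{ii}\le1\}$, which is minimal if $r=1$. Then (4) means that $V=\mathsf B(S-uu^T)^{1/2}K$ for a contraction $K$. Therefore the admissible values are

$$(v,V)=\sum_ib_i\omega_i^T,\qquad v_0=\sum_ic_i\langle\omega_i,e_0\rangle,\qquad \omega_i\in\mathbb R^{k+1},\quad|\omega_i|\le1,\tag{7}$$

where $e_0,\dots,e_k$ is the standard basis. Each scalar control has become a vector in the unit ball.

Multiplying $x$ and $Z$ by $\Phi(t)^{-1}$ preserves the assumptions, the lifting and its local solutions. *Until Theorem 2 is proved, we therefore take $A=0$.* We need two operations on lifted processes.

*Mixing.* Let $w$ and $w'$ be admissible in $(\mathcal P_k)$, and let $0<\varepsilon<1$. Put

$$(v_\varepsilon,v_{0\varepsilon})=(1-\varepsilon)(v,v_0)+\varepsilon(v',v_0'),\qquad W_\varepsilon=\Big(\sqrt{1-\varepsilon}\,Z,\ \sqrt\varepsilon\,Z',\ \sqrt{\varepsilon(1-\varepsilon)}\,(x-x')\Big).$$

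With $x_\varepsilon=(1-\varepsilon)x+\varepsilon x'$ we have

$$x_\varepsilon x_\varepsilon^T+W_\varepsilon W_\varepsilon^T=(1-\varepsilon)(xx^T+ZZ^T)+\varepsilon(x'x'^T+Z'Z'^T),$$

and the same identity holds for the velocities. Hence $(v_\varepsilon,\dot W_\varepsilon,v_{0\varepsilon})$ is admissible in $(\mathcal P_{2k+1})$. By concavity,

$$J_{2k+1}(v_\varepsilon,\dot W_\varepsilon,v_{0\varepsilon})\ge(1-\varepsilon)J_k(w)+\varepsilon J_k(w').\tag{8}$$

*Compression.* Let $\tilde Z$ and $W$ be Lipschitz matrix functions with $n$ rows. We say that $\tilde Z$ *imitates* $W$ if

$$\tilde Z\tilde Z^T=WW^T,\qquad \dot{\tilde Z}\tilde Z^T=\dot WW^T,\qquad \dot{\tilde Z}\dot{\tilde Z}^T\preceq\dot W\dot W^T.\tag{9}$$

Replacing $W$ by $\tilde Z$ in a lifted process preserves admissibility and the objective value.

Suppose that $\tilde Z_j$, all of one size, imitate $W_j$, and that $W_j\to W$ in the Lipschitz norm. Then the $\tilde Z_j$ are bounded in the Lipschitz norm. A subsequence converges uniformly, with derivatives converging weakly in $L_2$, and *its limit imitates $W$*. For the last relation in (9), use the weak lower semicontinuity of $\int_E|\dot{\tilde Z}^Ty|^2dt$ for measurable $E\subset T$ and $y\in\mathbb R^n$.

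Now let $W(t_0)=0$ and $\delta>0$. Put $\Sigma=WW^T+\delta I$ and $\Gamma=\dot WW^T\Sigma^{-1}$, and solve

$$\dot Z_\delta=\Gamma Z_\delta,\qquad Z_\delta(t_0)=\sqrt\delta\,I_n.$$

Both $\Sigma$ and $Z_\delta Z_\delta^T$ satisfy $\dot\Sigma=\Gamma\Sigma+\Sigma\Gamma^T$ with the same initial value, so they coincide. Consequently

$$\dot Z_\delta Z_\delta^T=\dot WW^T,\qquad \dot Z_\delta\dot Z_\delta^T=\dot WW^T\Sigma^{-1}W\dot W^T\preceq\dot W\dot W^T.$$

Thus $Z_\delta$ imitates $(W,\sqrt\delta I)$. Letting $\delta\to0$, we obtain the following.

**Lemma 1.** *Every Lipschitz $W$ with $n$ rows and $W(t_0)=0$ is imitated by a function with $n$ columns. In particular, $\mathcal V_k=\mathcal V_n$ for all $k\ge n$.*

The compressed process may be far from the given one, so Lemma 1 alone says nothing about local solutions.

**4. Structure of local solutions.** Let $k\ge n+1$, and let $w$ be a local solution with state $(x,Z)$. We show that the kernel of $Z(t)$ cannot grow on $[t_0,t_1)$. The letter $\Omega$ always denotes a skew-symmetric $k\times k$ matrix. Two elementary facts will be used.

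(a) *If $F,H\in\mathbb R^{n\times k}$ and $F^TH$ is symmetric, then $F\nu=H\nu=0$ for some unit vector $\nu$.*

Indeed, the ranges of $\binom FH$ and $\binom H{-F}$ are orthogonal subspaces of $\mathbb R^{2n}$ of equal dimension. This dimension is at most $n<k$.

(b) *Let $F,H$ be bounded measurable $n\times k$ matrix functions on an interval, and let $D\in\mathbb R^{n\times k}$. Suppose that*

$$\int\big[2\langle F\Omega,D\rangle-\langle F\Omega,H\Omega\rangle\big]\,dt\le\mathrm{const}$$

*uniformly over all bounded measurable $\Omega(\cdot)$. Then there is an integrable $q\ge0$ such that, for almost every $t$ and all $\Omega$,*

$$\langle F\Omega,D\rangle^2\le q(t)\langle F\Omega,H\Omega\rangle .$$

To see this, let $q(t)$ be the supremum of the bracket over a countable dense set of $\Omega$ containing zero. The maximum over a finite subset is realized by a bounded measurable $\Omega(\cdot)$, so $q$ is integrable by monotone convergence. Now replace $\Omega$ by $\lambda\Omega$ and take the discriminant in $\lambda$.

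*Step 1. The adjoint function.* Let $P(t)$ and $P_1$ be the subgradients of least norm, with respect to $Z$, of $\hat g$ and $\hat\varphi$ along the process. The function $P$ is bounded. It is measurable as a pointwise limit of gradients of Moreau envelopes.

Both $\hat g$ and $\hat\varphi$ are invariant under $Z\mapsto ZO$ for orthogonal $O$. Hence $\langle P,Ze^{\varepsilon\Omega}-Z\rangle\le0$ for all $\varepsilon$, which gives $\langle P,Z\Omega\rangle=0$. If $Z\nu=0$ and $|\nu|=1$, the reflection $I-2\nu\nu^T$ fixes $Z$, and so it fixes the subgradient of least norm. Therefore

$$Z^TP\ \text{is symmetric},\qquad \ker Z(t)\subset\ker P(t).\tag{10}$$

Put $\Psi(t)=P_1+\int_t^{t_1}P\,ds$.

*Step 2. Rotation of the control.* Fix $\tau<t_1$ and a bounded measurable $\Omega(\cdot)$ vanishing after $\tau$. The control $w_\varepsilon=(v,V_\varepsilon,v_0)$ with $V_\varepsilon=Ve^{\varepsilon\Omega}$ is admissible. Its state $Z_\varepsilon$ differs from $Z$ by a constant on $[\tau,t_1]$. Let $\mu>0$ be the least eigenvalue of $Q_1+\int_\tau^{t_1}Q\,dt$. For small $|\varepsilon|$, convexity and integration by parts give

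$$0\ge J_k(w_\varepsilon)-J_k(w)\ge\int_T\langle\Psi,V_\varepsilon-V\rangle\,dt+\frac\mu2|Z_\varepsilon(\tau)-Z(\tau)|^2.\tag{11}$$

The term of order $\varepsilon$ must vanish for every $\Omega(\cdot)$, so $V^T\Psi$ is symmetric. Since $(Z^T\Psi)^{\cdot}=V^T\Psi-Z^TP$ and $Z(t_0)=0$, we also get

$$Z(t)^T\Psi(t)\ \text{is symmetric for every }t\in T.\tag{12}$$

The term of order $\varepsilon^2$ in (11) gives

$$\mu\Big|\int_TV\Omega\,dt\Big|^2\le\int_T\langle V\Omega,\Psi\Omega\rangle\,dt.$$

Thus (b) applies on $[t_0,\tau]$ with $F=V$, $H=\Psi$, any $D$, and the constant $|D|^2/\mu$. Summing over an orthonormal basis of matrices $D$, we obtain $|V\Omega|^2\le\rho(t)\langle V\Omega,\Psi\Omega\rangle$ with an integrable $\rho$. Take $\nu$ from (a) for the pair $V(t),\Psi(t)$, and put $\Omega=e\nu^T-\nu e^T$. Then

$$|Ve|^2\le\rho(t)\langle Ve,\Psi e\rangle\quad\text{for all }e\in\mathbb R^k\text{ on }[t_0,\tau],\qquad \rho\in L_1[t_0,\tau].\tag{13}$$

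*Step 3. Rotation of the subgradient.* Let $\Omega(t)$ now equal a constant $\Omega_0$ on $[t_0,\tau]$. Take also a bounded measurable $\Omega'(\cdot)$ on $[\tau,t_1]$. On that interval, omitting the arguments $x$ and $t$, we have

$$\hat g(Z_\varepsilon)=\hat g(Z_\varepsilon e^{-\varepsilon\Omega'})\ge\hat g(Z)+\langle P,Z_\varepsilon-Z\rangle+\big\langle P(e^{\varepsilon\Omega'}-I),Z_\varepsilon\big\rangle .$$

In place of (11) this gives

$$0\ge\int_T\langle\Psi,V_\varepsilon-V\rangle\,dt+\int_\tau^{t_1}\big\langle P(e^{\varepsilon\Omega'}-I),\ Z+Z(\tau)(e^{\varepsilon\Omega_0}-I)\big\rangle\,dt .$$

The first-order terms vanish, and the second-order terms give

$$\int_\tau^{t_1}\big[2\langle P\Omega',Z(\tau)\Omega_0\rangle-\langle P\Omega',Z\Omega'\rangle\big]\,dt\le\int_{t_0}^\tau\langle V\Omega_0,\Psi\Omega_0\rangle\,dt .$$

Apply (b) and substitute $\Omega'=e\nu^T-\nu e^T$, where $\nu$ is any unit vector in $\ker Z(t)$. By (10),

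$$\langle Pe,Z(\tau)\Omega_0\nu\rangle^2\le q(t)\langle Pe,Ze\rangle .$$

Sum over $\Omega_0=e_ie_j^T-e_je_i^T$, $1\le i<j\le k$. The Lagrange identity yields, for almost every $t\ge\tau$, all $e$, and all unit $\nu\in\ker Z(t)$,

$$\big|(I-\nu\nu^T)Z(\tau)^TP(t)e\big|^2\le q_\tau(t)\langle P(t)e,Z(t)e\rangle,\qquad q_\tau\in L_1[\tau,t_1].\tag{14}$$

*Step 4. Removal of the factor $I-\nu\nu^T$.* Let $\mathcal Z_t$ be the linear span of the matrices $Z(\tau)$, $\tau\le t$. These spaces increase with $t$. By continuity of $Z$, each $\mathcal Z_t$ with $t>t_0$ equals $\mathcal Z_{t'}$ for some $t'<t$. Hence there is a partition $t_0=\theta_0<\dots<\theta_m=t_1$ such that $\mathcal Z_t$ is a fixed space $\mathcal Z^j$ on $T_j=(\theta_{j-1},\theta_j]$.

Let $\Pi_j$ be the orthogonal projector onto the sum of the column spaces of the matrices in $\mathcal Z^j$. The ranges of $\Pi_j$ increase with $j$. On $T_j$ we have $\Pi_jZ=Z$ and $\Pi_jV=V$.

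Fix $\theta\in(\theta_{j-1},\theta_j)$ and choose finitely many $\tau_i\le\theta$ such that the $Z(\tau_i)$ span $\mathcal Z^j$. Put

$$d(\xi,\nu)=\sum_i\big|(I-\nu\nu^T)Z(\tau_i)^T\xi\big|^2 .$$

We claim that there is $c_0>0$ with the following property: for every $t\in T_j$ and every unit $\xi$ in the range of $\Pi_j$, some unit $\nu\in\ker Z(t)$ satisfies $d(\xi,\nu)\ge c_0$.

If $\ker Z(t)$ contains orthonormal vectors $\nu_1,\nu_2$, then

$$d(\xi,\nu_1)+d(\xi,\nu_2)\ge\sum_i|Z(\tau_i)^T\xi|^2.$$

The right-hand side is positive definite on the range of $\Pi_j$, which settles this case.

Otherwise $Z(t)$ has rank $n$. Let $\mathcal N$ be the closure of the set of unit vectors annihilated by some matrix of rank $n$ in $\mathcal Z^j$. By compactness, it suffices to show that $d(\xi,\nu)>0$ for $\xi\ne0$ and $\nu\in\mathcal N$. If $d(\xi,\nu)=0$, then $M^T\xi$ is a multiple of $\nu$ for every $M\in\mathcal Z^j$. When $M$ has rank $n$, this multiple is nonzero, so $\nu\perp\ker M$. Thus $\nu\perp\mathcal N$, which is impossible for $\nu\in\mathcal N$. The claim is proved.

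Now sum (14) over the $\tau_i$ and apply the claim to the direction of $\Pi_jP(t)e$. Since $\langle Pe,Ze\rangle=\langle\Pi_jPe,Ze\rangle$, we obtain

$$|\Pi_jPe|\le q(t)|Ze|\quad\text{for all }e\text{ on }[\theta,\theta_j],\qquad q\in L_1[\theta,\theta_j].\tag{15}$$

*Step 5. Backward uniqueness.* We show that, for $\tau<t_1$,

$$Z(\tau)e=\Psi(\tau)e=0\quad\Longrightarrow\quad Z(t)e=0\ \text{ for all }t\le\tau.\tag{16}$$

Let $\tau\in T_j$, and put $z=Ze$ and $\psi=\Pi_j\Psi e$. By (13) and (15), $|\dot z|\le\rho|\psi|$ and $|\dot\psi|\le q|z|$ with integrable coefficients on each $[\theta,\tau]\subset T_j$. By Gronwall's inequality and continuity, $z=\psi=0$ on $[\theta_{j-1},\tau]$. If $j>1$, then also $\Pi_{j-1}\Psi(\theta_{j-1})e=0$, and the argument repeats on $T_{j-1}$. This proves (16).

*Step 6. Absence of conjugate points.* The condition on $\Psi$ in (16) can be dropped. Let $\tau<t_1$ and $Z(\tau)e=0$. By (12) and (a), there is a unit $\nu$ with $Z(\tau)\nu=\Psi(\tau)\nu=0$. By (16), $Z(t)\nu=0$ for $t\le\tau$. We may therefore assume that $e\perp\nu$ and $|e|=1$.

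Let $O$ be the rotation by a small angle $\alpha\ne0$ in the plane of $\nu$ and $e$. Then $Z(\tau)O=Z(\tau)$. Replace $V$ by $VO$ on $[t_0,\tau]$. The new state equals $ZO$ before $\tau$ and $Z$ after $\tau$, so neither the objective value nor $\Psi(\tau)$ changes. The new control is close to $w$ and has the same value, hence it is also a local solution. Applying (16) to it and to $\nu$, we get

$$0=Z(t)O\nu=\cos\alpha\,Z(t)\nu+\sin\alpha\,Z(t)e,\qquad t\le\tau.$$

Thus $Z(t)e=0$ for $t\le\tau$.

It follows that, on $T_j\setminus\{t_1\}$, the kernel of $Z(t)$ is the common kernel of the matrices in $\mathcal Z^j$. It is therefore constant there. Hence $Z^+$ is continuous on this set and $V=VZ^+Z$. We have proved the following.

**Theorem 1.** *Let (A1)–(A3) hold with $A=0$, let $k\ge n+1$, and let $w$ be a local solution to $(\mathcal P_k)$. Then $\ker Z(\tau)\subset\ker Z(t)$ for $t\le\tau<t_1$. Moreover, $\dot Z=\Gamma Z$, where $\Gamma=VZ^+$ is locally bounded on each $T_j\setminus\{t_1\}$.*

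**5. Global optimality of local solutions.** Let $w$ be as in Theorem 1. We first show that *every $\tilde Z$ with $k$ columns that imitates $Z$ equals $ZO$ for a constant orthogonal matrix $O$.* By (9),

$$(\dot{\tilde Z}-\Gamma\tilde Z)(\dot{\tilde Z}-\Gamma\tilde Z)^T\preceq(\dot Z-\Gamma Z)(\dot Z-\Gamma Z)^T=0 .$$

So $\tilde Z$ satisfies the same linear equation as $Z$. Fix $\tau\in(\theta_{m-1},t_1)$. Since $\tilde Z\tilde Z^T=ZZ^T$, we have $\tilde Z(\tau)=Z(\tau)O$ for some orthogonal $O$. By uniqueness, $\tilde Z=ZO$ on $(\theta_{m-1},t_1)$, and by continuity on its closure. Backward uniqueness extends the equality successively to $T_{m-1},\dots,T_1$.

Suppose now that $J_k(w')>J_k(w)$ for some admissible $w'$. Form the mixture $W_\varepsilon$, compress it by Lemma 1, and append zero columns. This gives functions $\tilde Z_\varepsilon$ with $k$ columns that imitate $W_\varepsilon$.

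As $\varepsilon\to0$, $W_\varepsilon\to(Z,0,0)$ in the Lipschitz norm. Along a sequence, $\tilde Z_\varepsilon$ therefore converges to a function imitating $Z$, that is, to some $ZO$. The derivatives converge weakly in $L_2$. By (9),

$$\limsup\|\dot{\tilde Z}_\varepsilon\|_{L_2}\le\lim\|\dot W_\varepsilon\|_{L_2}=\|VO\|_{L_2},$$

so they converge strongly. Hence the admissible controls $(v_\varepsilon,\dot{\tilde Z}_\varepsilon O^T,v_{0\varepsilon})$ tend to $w$ in $L_1$. By (8), each has a greater objective value than $w$. This contradicts local optimality and gives the main result.

**Theorem 2.** *Let (A1)–(A3) hold and $k\ge n+1$. Then every local solution $w$ to $(\mathcal P_k)$ is a global solution, and*

$$J_k(w)=\mathcal V_n\ge\mathcal V(\mathcal P).$$

Theorem 2 gives a local test for global optimality in the original problem. If $(B(u,t),0,f(u,t))$ is a local solution to $(\mathcal P_{n+1})$, then $u$ is a global solution to $(\mathcal P)$.

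There is also a quantitative version. Let $\mathcal M$ be minimal, and let $\nabla\varphi$ and $\nabla g(\cdot,t)$ be $\ell$-Lipschitz. Let $(x,Z)$ be the state of a local solution to $(\mathcal P_{n+1})$. Solve the linearized problem of [1] at $x(\cdot)$: find $\psi$ from

$$\dot\psi=-A^T\psi-\nabla g(x,t),\qquad\psi(t_1)=\nabla\varphi(x(t_1)),$$

and let $u(t)$ maximize $\langle\psi,B(u,t)\rangle+f(u,t)$ over $U$. The point $(v,v_0)$ lies in the convex hull of the points $(B,f)$. Convexity and the maximum condition therefore give $J(u)\ge\varphi(x(t_1))+\int_T[g(x,t)+v_0]\,dt$. By (6), $\hat g\le g+\frac\ell2|Z|^2$, and likewise for $\hat\varphi$. Theorem 2 now yields

$$0\le\mathcal V(\mathcal P)-J(u)\le\frac\ell2\Big(|Z(t_1)|^2+\int_T|Z|^2dt\Big).$$

**6. A local search method.** We now take box constraints with the lifting (7), $f=0$, and

$$\varphi(x)=\tfrac12|C_1x-y_1|^2,\quad\det C_1\ne0,\qquad g(x,t)=\tfrac12|C(t)x-y(t)|^2,\tag{17}$$

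where $C(\cdot)$ and $y(\cdot)$ are bounded and measurable. In the variable $C_1\Phi(t_1)\Phi(t)^{-1}x$ we have $A=0$ and $C_1=I$. In these coordinates put

$$\kappa=\int_T\|C(t)\|^2dt .$$

Let $k=n+1$, so that $(x,Z)$ has $p=n+2$ columns. In the Hilbert space $\mathcal H=\mathbb R^n\times L_2$, with norm $\|\cdot\|$, introduce

$$a_0=\big(x_0-y_1,\ C(\cdot)x_0-y(\cdot)\big),\qquad a(t,i)=\big(b_i(t),\ \mathbf 1_{[t,t_1]}(\cdot)\,C(\cdot)b_i(t)\big).$$

An integral without a differential means $\sum_i\int dt$ over the set where $a\ne0$. We exclude the trivial case in which this set is null. Then

$$J_k(\omega)=\tfrac12\|Y(\omega)\|^2,\qquad Y(\omega)=a_0e_0^T+\int a\,\omega^T\in\mathcal H^p .$$

Put $L=\|a_0\|+\int\|a\|$. Comparing the controls $u$ and $-u$ shows that $\|a_0\|$ and $\|\int au\|$ do not exceed $\sqrt{2\mathcal V(\mathcal P)}$. Take for $u_i$ the sign of one coordinate of $b_i$, sum over the $n$ coordinates, and use $\|a\|\le\sqrt{1+\kappa}\,|b_i|$. This gives

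$$L^2\le8n^2(1+\kappa)\,\mathcal V(\mathcal P).\tag{18}$$

Scale the state and the targets so that $L=1$. Then $\|Y(\omega)\|\le1$ for every admissible $\omega$.

Fix $0<\varepsilon\le1/4$. For $Y\in\mathcal H^p$, let $Y^*a\in\mathbb R^p$ be the vector of scalar products of $a$ with the columns of $Y$. Put

$$\lambda_Y=\big(|Y^*a|^2+\varepsilon^2\|a\|^2\big)^{1/2},\qquad \omega_Y=Y^*a/\lambda_Y .$$

For $Y=(Y_1,Y(\cdot))$ we have $Y^*a(t,i)=\Psi(t)^Tb_i(t)$, where $\dot\Psi=-C^TY(t)$ and $\Psi(t_1)=Y_1$. Also,

$$\langle\omega_Y,Y^*a\rangle\ge\lambda_Y-\varepsilon\|a\|\ge|Y^*a|-\varepsilon\|a\|.\tag{19}$$

Thus $Y\mapsto Y(\omega_Y)$ is one iteration of the method of [1] for $(\mathcal P_{n+1})$, with fixed tolerance $\varepsilon$. It consists of solving the adjoint system, satisfying the maximum condition approximately, and solving the state system.

Put

$$N=\lceil32\,p\,\varepsilon^{-4}e^{2\kappa}\rceil,\qquad\sigma=N^{-2}.\tag{20}$$

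Start from $Y=Y(\omega^0)$, with any admissible $\omega^0$, and repeat the following cycle.

Step 1. Record $\omega_Y$ and its objective value.

Step 2. Independently draw $(t,i)$ with density proportional to $\|a\|$, a uniform index $j\in\{0,\dots,n+1\}$, and a uniform sign. Put $\Xi=\pm\,a\,e_j^T/\|a\|$ and $Y^0=Y+\sigma\Xi$.

Step 3. Compute $Y^{s+1}=Y(\omega_{Y^s})$ for $s=0,\dots,N-1$, and replace $Y$ by $Y^N$.

To study convergence, introduce

$$G(Y)=\langle Ye_0,a_0\rangle+\int\lambda_Y,\qquad F(Y)=G(Y)-\tfrac12\|Y\|^2,\qquad R_Y=\int\frac{a\,a^*}{\lambda_Y}.$$

The function $G$ is convex, $\nabla G(Y)=Y(\omega_Y)=a_0e_0^T+R_YY$, and

$$\nabla^2G(Y)[\Delta,\Delta]=\int\frac{|\Delta^*a|^2-\langle\Delta^*a,\omega_Y\rangle^2}{\lambda_Y}\le\frac1\varepsilon\int\frac{|\Delta^*a|^2}{\|a\|}\le\frac{\|\Delta\|^2}\varepsilon .\tag{21}$$

The Hessian has finite trace. It is $3\varepsilon^{-2}$-Lipschitz, because the third derivative of $z\mapsto(|z|^2+c^2)^{1/2}$ has norm at most $3c^{-2}$. The definitions, (19), and the convexity of $G$ give, respectively,

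$$F(Y(\omega))\ge J_k(\omega),\qquad F(Y)\le J_k(\omega_Y)+\varepsilon,\qquad F(\nabla G(Y))\ge F(Y)+\tfrac12\|\nabla G(Y)-Y\|^2.\tag{22}$$

*Approximate local solutions are approximately global.* Put $\eta=\frac13\varepsilon^2e^{-3\kappa}$. Suppose that $\|Y\|\le1$ and

$$\|\nabla F(Y)\|\le\eta,\qquad\nabla^2G(Y)\preceq(1+\varepsilon)I.\tag{23}$$

Substitute $\Delta=he_j^T$, $h\in\mathcal H$, into (21) and sum over $j$, as in [11]. This gives $(p-1)\|R_Y\|\le p(1+\varepsilon)$, so $\|R_Y\|\le2$. In particular, $S(t)=\sum_ib_ib_i^T/\lambda_Y$ satisfies $\int_TS\,dt\preceq2I$.

The space $e_0^\perp$ has dimension $n+1$. Hence it contains a unit vector $e$ for which the $\mathbb R^n$-component of $z=Ye$ is zero. We have $\|R_Yz-z\|\le\eta$ and $R_Yz=(\chi(t_1),C\chi)$, where

$$\dot\chi(t)=S(t)\int_t^{t_1}C^Tz\,ds,\qquad\chi(t_0)=0.$$

Thus $|\chi(t_1)|\le\eta$ and $\|C\chi-z\|_{L_2}\le\eta$. Integrating backward and changing the order of integration, we get

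$$|\chi(t)|\le\eta+2\int_t^{t_1}\|C\|\,|z|\,ds\le(1+2\sqrt\kappa)\eta+2\int_t^{t_1}\|C\|^2|\chi|\,ds .$$

By Gronwall's inequality,

$$\|z\|\le\eta+\sqrt\kappa\,(1+2\sqrt\kappa)e^{2\kappa}\eta\le3e^{3\kappa}\eta=\varepsilon^2.$$

Hence $|\langle\omega_Y,e\rangle|\le\varepsilon$. Now (21) with $\Delta=he^T$ gives $(1-\varepsilon^2)\|R_Y\|\le1+\varepsilon$, so $\|R_Y\|\le1+2\varepsilon$.

Finally, the inequality $\lambda_{Y'}\le\lambda_Y+(\lambda_{Y'}^2-\lambda_Y^2)/(2\lambda_Y)$ implies

$$F(Y')\le F(Y)+\eta\|Y'-Y\|+\varepsilon\|Y'-Y\|^2 .$$

Take $Y'=Y(\omega^*)$ for a global solution $\omega^*$. Then $\|Y'-Y\|\le2$, and (22) gives

$$J_k(\omega_Y)\ge\mathcal V_n-6\varepsilon.\tag{24}$$

*Progress in one cycle.* Condition on the starting point $Y$ of a cycle, and suppose that (24) fails. Put $D=\max_{0\le s\le N}\|Y^s-Y\|$. By Jensen's inequality, $\mathsf EF(Y^0)\ge F(Y)-\sigma^2/2$. Moreover, $D^2\le2\sigma^2+2N\sum_{s<N}\|Y^{s+1}-Y^s\|^2$. Hence (22) gives

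$$\mathsf EF(Y^N)-F(Y)\ge\frac{\mathsf ED^2}{4N}-\sigma^2.\tag{25}$$

We show that $\mathsf ED^2\ge8N\sigma^2$. One of the inequalities (23) must fail. If the first fails, then by (20) and (21)

$$D\ge\|Y^1-Y\|\ge\eta-\sigma/\varepsilon\ge\eta/2,\qquad \eta^2/4\ge8N^{-3}=8N\sigma^2.$$

If the second fails, $\nabla^2G(Y)$ has a unit eigenvector $\Delta$ with eigenvalue $\gamma>1+\varepsilon$. By Taylor's formula, the numbers $\alpha_s=\langle\Delta,Y^s-Y\rangle$ satisfy

$$\alpha_{s+1}=\langle\Delta,\nabla F(Y)\rangle+\gamma\alpha_s+r_s,\qquad|r_s|\le2\varepsilon^{-2}D^2 .$$

Divide by $\gamma^{s+1}$, sum over $s<N$, and use $|\alpha_N|\le2$. For a nonrandom number $\beta$, this gives

$$|\alpha_0+\beta|\le2(1+\varepsilon)^{-N}+2\varepsilon^{-3}D^2 .$$

The variable $\alpha_0=\sigma\langle\Delta,\Xi\rangle$ is symmetric. Therefore, by (21),

$$\mathsf E|\alpha_0+\beta|\ge\mathsf E|\alpha_0|\ge\sigma\,\mathsf E\langle\Delta,\Xi\rangle^2\ge\frac\sigma p\int\frac{|\Delta^*a|^2}{\|a\|}\ge\frac{\sigma\varepsilon}p .$$

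By (20), $N\ge96$ and $\varepsilon\ge3N^{-1/4}$, so $(1+\varepsilon)^N\ge N^3\ge4p/(\sigma\varepsilon)$. Thus $\mathsf ED^2\ge\sigma\varepsilon^4/(4p)\ge8N\sigma^2$ in this case too.

By (25), each cycle at whose start (24) fails increases $F$ by at least $\sigma^2$ in conditional expectation. By (22), $0\le F\le1$ at the start of every cycle. Optional stopping shows that the expected number of cycles before (24) first holds is at most $N^4$. From any start, (24) therefore holds in one of the first $2N^4$ cycles with probability at least $1/2$.

*Return to the original problem.* This step is classical [4, 16]. Given $\omega$, draw a standard Gaussian vector $\zeta\in\mathbb R^p$ and put

$$u_i(t)=|\omega_i(t)|\ \operatorname{sign}\langle\zeta,\omega_i(t)\rangle\ \operatorname{sign}\langle\zeta,e_0\rangle.\tag{26}$$

The random vector $h=\operatorname{sign}\langle\zeta,e_0\rangle\,(a_0+\int au)$ satisfies $\frac12\|h\|^2=J(u)$ and $\mathsf E\,h\zeta^T=\sqrt{2/\pi}\,Y(\omega)$. Bessel's inequality gives $\mathsf EJ(u)\ge\frac2\pi J_k(\omega)$. Together with (18) and (24), this proves the following.

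**Theorem 3.** *Consider the problem with box-constrained linear controls, $f=0$, the functional (17) and the lifting (7). Let $0<\delta<1$, put $\varepsilon=\delta/(48n^2(1+\kappa))$, and define $N$ by (20). For any initial control and any integer $m\ge1$, perform $2mN^4$ cycles, which require at most $4mN^5$ linearized problems. With probability at least $1-2^{-m}$, the best recorded control satisfies*

$$J_{n+1}(\omega)\ge(1-\delta)\mathcal V_n .$$

*For such $\omega$, the control (26) satisfies $\mathsf EJ(u)\ge\frac2\pi(1-\delta)\mathcal V(\mathcal P)$.*

The number of linearized problems does not depend on $r$ or on the regularity of the data in time. We have not optimized the exponents. By [6, Theorem 1.3], it is NP-hard to approximate $\max_{u\in[-1,1]^r}|\mathsf Bu|^2$ within any constant factor greater than $2/\pi$. This is the case of constant data with $\kappa=0$. So no polynomial-time method improves the constant unless P = NP, or NP $\subset$ BPP if randomization is allowed.

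**7. Examples.** We first show that $n$ additional columns do not suffice. Let $k=n$, let $u\in[-1,1]$ be scalar, and let $B=b(t)u$ and $f=c(t)u$.

Let $\mathcal B$ consist of the $n^2$ unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, of $\mathbb R^n$. Then $\sum_{b\in\mathcal B}bb^T=nI$. By a *block* we mean $2n^2$ consecutive unit time intervals on which $(b,c)$ runs through $\mathcal B\times\{-1,1\}$. For a lifted control $\omega$ on a block put

$$X=(x,Z)=\int b\,\omega^Tdt,\qquad j(\omega)=\tfrac12|X|^2+\int c\,\langle\omega,e_0\rangle\,dt,$$

$$F(X)=\sum_{b\in\mathcal B,\ c=\pm1}|X^Tb+ce_0|-\tfrac12|X|^2 .$$

Since $\frac12|X|^2=\max_Y[\langle Y,X\rangle-\frac12|Y|^2]$, we have $j(\omega)\le F(X)$ and $\max j=\max F$, where $F$ is maximized over all $n\times(n+1)$ matrices. By strict concavity of the square root,

$$F(X)\le2n^2\sqrt{|X|^2/n+1}-\tfrac12|X|^2 .$$

Equality holds exactly when all the numbers $|X^Tb+ce_0|$ coincide, that is, when $x=0$ and $ZZ^T$ is a multiple of $I$. Maximizing the right-hand side, we find that the maximizers of $F$ are given by

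$$x=0,\qquad ZZ^T=(4n^2-1)I.\tag{27}$$

Compose the time interval of four consecutive parts:

1. a block;
2. a unit interval with $b=0$, $c=0$ and $g=\frac12|x|^2$;
3. a unit interval with $b=0$, $c=0$ and $A=(\ln\varepsilon)I$;
4. a second block.

Elsewhere put $A=0$ and $g=0$. Let $x_0=0$ and $\varphi=\frac12|x|^2$. Marking the two blocks by primes, we have

$$J_n=j(\omega')+j(\omega'')+\varepsilon\langle X',X''\rangle+\tfrac{\varepsilon^2}2|X'|^2 .$$

Maximize $J_n$ under the additional constraint $\det Z'\det Z''\le0$. A maximizer exists by weak compactness. The constraint admits a pair of maximizers of $j$, since one may change the sign of a column of $Z''$. Hence, as $\varepsilon\to0$, both $F(X')$ and $F(X'')$ tend to $\max F$. By (27), the determinants are nonzero for small $\varepsilon$. The constraint is then inactive, and we have a local solution to $(\mathcal P_n)$.

This solution is not global. The matrix $Z'^TZ''$ has negative determinant, so its trace is less than the sum of its singular values. Hence $\langle Z',Z''O\rangle>\langle Z',Z''\rangle$ for some orthogonal $O$. Replacing $V$ by $VO$ on the second block increases $J_n$.

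For $k<n$, take this example in dimension $k$ and add $n-k$ motionless coordinates. We obtain the following.

**Theorem 4.** *For all $n\ge k\ge1$ there is a problem satisfying (A1)–(A3), with one scalar control and a quadratic functional, whose minimal lifting $(\mathcal P_k)$ has a local solution that is not global.*

Some problems already have the lifted form. Consider

$$\ddot q+\alpha(t)\dot q+\beta(t)q=u,\quad q,u\in\mathbb R^3,\quad|u|\le1,\quad q(t_0)=\dot q(t_0)=0,\qquad\int_T\gamma(t)|q|^2dt\uparrow\max,$$

with bounded measurable scalar coefficients and $\gamma>0$. This is $(\mathcal P_3)$ with $n=2$: the rows of $Z$ are $q$ and $\dot q$, the column $x$ is zero, and $\mathcal M=\{(0,s\,e_2e_2^T,0)\mid0\le s\le1\}$. Condition (3) holds because a nonzero free motion cannot vanish on an interval. By Theorem 2, every $L_1$-local solution of this nonconvex problem is global.

**8. Conclusion.** Under (A1)–(A3), the nonconvex Bolza problem has a relaxation of the same type, with $n(n+2)$ state variables, all of whose local solutions are global. Fewer copies of the state do not suffice in general. For the linear-quadratic box-constrained problems of Section 6, successive linearization with small random perturbations solves this relaxation to any accuracy and, after rounding, approaches the factor $2/\pi$ for the original problem.

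We do not know whether (A3) can be dropped, or whether the dependence on $e^\kappa$ in Theorem 3 is necessary. Nor have we obtained an iteration bound for nonquadratic functionals.
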